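\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}
\title{A Short Proof of the Identifiability Conditions for Compressive Multichannel Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In radar and ultrasound arrays, several receivers record sparse echoes of a single pulse whose shape may be unknown. Recovering the echo patterns from a few Fourier measurements is known as compressive multichannel blind deconvolution (MBD). Mulleti, Lee, and Eldar showed that, for two coprime $L$-sparse filters, $2L^2$ measurements per channel are sufficient and $2L$ are necessary. In this paper, we give a short, self-contained proof of both statements. For sufficiency, we keep the cross-convolution count and replace the subsequent factorization by one observation on poles and zeros. For necessity, we write down an ambiguous pair in which one channel is a unit impulse. This requires no rank condition, and it closes a gap in the original argument. We also show, by a separate example, that for every $L$ the number $2L^2$ cannot be lowered even by one.
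\end{abstract}

\section{Introduction}
Many sensing systems observe one unknown source through several unknown filters. In echo-based imaging the filters are sparse, and their taps locate the targets. Multichannel blind deconvolution (MBD) seeks the filters from the outputs alone, and compressive MBD seeks them from only a few measurements of each output.

Xu et al.~\cite{xu} identified coprime filters of finite length by cross-convolution, which eliminates the source. Mulleti, Lee, and Eldar~\cite{mle} combined this device with the spark of partial Fourier matrices. Their main theorem states that two coprime $L$-sparse filters are identifiable from $2L^2$ Fourier measurements per channel, and are not identifiable from fewer than $2L$. The same two thresholds appear in later results for continuous-time signals~\cite{subnyq} and for general compression filters~\cite{unrolled}.

The proof in \cite{mle} is elementary, but it has two delicate steps.\footnote{All statement numbers and comparisons for \cite{mle} refer to the arXiv version of January 2020.}
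\begin{enumerate}
\item The sufficiency part passes from an inclusion of zero sets to a factorization. This calls for attention to multiplicities, to delays, and to a filter that may be zero.
\item The necessity part alters both channels at once. One must then show that the resulting pairs are coprime and are not related by scaling and shift, and the argument given establishes neither.
\end{enumerate}

Our proof needs neither step. For the first, we treat the two filters as one vector function, so that coprimeness says only that this vector does not vanish. For the second, we hold one channel fixed at a unit impulse. An impulse is coprime to every filter, and it also fixes the scale and the shift. The step that we retain from \cite{mle} is the count of $2L^2$ terms, and we show that the threshold it gives is optimal.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:prior} compares the arguments with earlier ones. The main theorem is proved in Section~\ref{sec:proof}, and the optimality of $2L^2$ in Section~\ref{sec:sharp}.

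We write $[M]=\{0,\dots,M-1\}$. Sequences are complex-valued and absolutely summable. For a sequence $x$, the number of nonzero entries is $\|x\|_0$, the delay by $m$ samples is $\mathcal{S}_m(x)$, and the $z$-transform is $X(z)=\sum_m x[m]z^{-m}$.

\section{Compressive MBD with Two Channels}
\label{sec:model}

\subsection{Problem Statement}
Fix positive integers $L$ and $M_x$, a frequency spacing $\omega_0$, and a finite set $\mathcal{K}\subset\mathbb{Z}$. Put $z_k=e^{\mathrm{j}k\omega_0}$. A source $s$ and filters $x_1,x_2$ produce the outputs $y_n=s*x_n$, of which we observe
\begin{equation}
\label{eq:meas}
Y_n(z_k)=S(z_k)X_n(z_k),\quad k\in\mathcal{K},\ n=1,2.
\end{equation}
We call $(s,x_1,x_2)$ \emph{admissible} if it satisfies the following conditions, labeled as in \cite{mle}.
\begin{description}
\item[(A1)] Each $x_n$ is supported in $[M_x]$, and $\|x_n\|_0\le L$.
\item[(A3)] $X_1$ and $X_2$ have no common zero in $\mathbb{C}\setminus\{0\}$.
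\item[(A4)] $S(z_k)\neq0$ for every $k\in\mathcal{K}$.
\end{description}
Assumption (A2) of \cite{mle}, which limits the source to a length $M_s$, is not a hypothesis of the main theorem.

\begin{defn}[Partial Identifiability {\cite[Def.~2]{mle}}]
\label{def:partial}
The problem is \emph{partially identifiable} if the following holds. Whenever admissible triples $(s,x_1,x_2)$ and $(\hat s,\hat x_1,\hat x_2)$ have the same measurements \eqref{eq:meas}, there are $\alpha\neq0$ and $m\in\mathbb{Z}$ such that $\hat x_n=\alpha\,\mathcal{S}_m(x_n)$ for $n=1,2$, and $\tilde s=\alpha^{-1}\mathcal{S}_{-m}(s)$ satisfies $\tilde S(z_k)=\hat S(z_k)$ for $k\in\mathcal{K}$.
\end{defn}

Let $\mathbf{X}=(X_1,X_2)^{\mathrm{T}}$ and $\hat{\mathbf{X}}=(\hat X_1,\hat X_2)^{\mathrm{T}}$. Then (A3) says that $\mathbf{X}(z)\ne\mathbf{0}$ for $z\neq0$, and the conclusion of Definition~\ref{def:partial} reads
\begin{equation}
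\label{eq:goal}
\hat{\mathbf{X}}(z)=\alpha z^{-m}\mathbf{X}(z),\qquad
S(z_k)=\alpha z_k^{-m}\hat S(z_k)
\end{equation}
for all $z\ne0$ and $k\in\mathcal{K}$.

\subsection{Universal Sets}
Let $\bar M=\max\{2M_x-1,M_s\}$. The sampling assumption of \cite{mle} is the following.
\begin{description}
\item[(A5)] The numbers $e^{\mathrm{j}m\omega_0}$, $m\in[\bar M]$, are distinct, $|\mathcal{K}|\le\bar M$, and any $|\mathcal{K}|$ columns of the matrix $(z_k^m)_{k\in\mathcal{K},\,m\in[\bar M]}$ are linearly independent.
\end{description}
The conjugate matrix $(z_k^{-m})$ has the same property. In other words, a polynomial in $z^{-1}$ of degree less than $\bar M$, with at most $|\mathcal{K}|$ terms, is zero if it vanishes at $z_k$ for every $k\in\mathcal{K}$.

\section{Identifiability of the Filters}
\label{sec:results}

\subsection{Necessary and Sufficient Conditions}

\begin{theorem}[Partial Identifiability]
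\label{thm:main}
Consider two-channel compressive MBD under (A1), (A3), and (A4).
\begin{enumerate}
\item If (A5) holds and $|\mathcal{K}|\ge\min\{2L^2,2M_x-1\}$, then the problem is partially identifiable.
\item If $|\mathcal{K}|<2L\le M_x$, then it is not partially identifiable, whether or not (A5) holds.
\end{enumerate}
\end{theorem}

This contains both parts of \cite[Thm.~1]{mle}. That theorem assumes $L<\sqrt{M_x}$, which gives $2L\le L^2+1\le M_x$. Part~1 places no restriction on $L$, so it also contains the sufficient conditions of \cite[Cors.~2 and~3]{mle} for arbitrary sparsity and for non-sparse filters.

\subsection{Optimality of the Sufficient Condition}
One might hope that a different argument would avoid the quadratic count and give a smaller threshold. The next result, which is not used in the proof of Theorem~\ref{thm:main}, rules this out.

\begin{prop}[Failure with $2L^2-1$ Measurements]
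\label{prop:sharp}
For any $L\ge1$, let $M_x=2L^2$, $M_s\le 2M_x$, $\omega_0=\pi/M_x$, and $\mathcal{K}=\{1,\dots,2L^2-1\}$. Then $L<\sqrt{M_x}$ and (A5) holds, but the problem is not partially identifiable.
\end{prop}

Thus $2L^2$ is the smallest threshold, depending on $L$ alone, that is valid for all universal sets. Particular sets or typical filters may still need fewer measurements. Indeed, the exhaustive search in \cite{mle}, which also uses $M_x=2L^2$ and consecutive indices, recovers random filters from $2L$ measurements.

\section{Comparison With Prior Art}
\label{sec:prior}

\subsection{Comparison of the Sufficiency Arguments}
The determinant $Q$ in \eqref{eq:Q} below, and the count that forces $Q=0$, are due to \cite{mle}, building on \cite{xu}. From there, the proof in \cite{mle} equates two quotients, compares the zero sets of $X_1$ and $\hat X_1$, extracts a polynomial factor, transfers it to the second channel, and shows that it is a monomial. Tolooshams et al.~\cite{unrolled} pass directly from $Q=0$ to a common multiplier, as we do, but refer to the journal version of \cite{mle} to determine it.

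We take the multiplier to be merely rational, so that it exists by linear dependence alone. A pole would then violate (A3) for one pair, and a zero would violate it for the other. This is the classical uniqueness of a fraction in lowest terms, in a symmetric form. It involves no divisibility or multiplicities, and it needs no separate case for a zero filter or a negative shift.

\subsection{Comparison of the Necessity Arguments}
The larger saving is in this part. The proof in \cite{mle} uses the spark to choose, in each channel, two filters $x_n\neq\hat x_n$ with equal Fourier samples. It divides the samples entrywise, and it infers $Q\ne0$ from $x_n\neq\hat x_n$. That inference fails in general: the choice $x_2=2x_1$, $\hat x_2=2\hat x_1$ meets the stated requirements and gives $Q=0$. Coprimeness of the chosen pairs is also left unchecked. The argument in \cite{unrolled} likewise alters every channel.

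Like these works, we split a null vector into two sparse halves, a standard step in compressive sensing \cite[Sec.~2.2]{fr}. Our null vector is explicit. It is the product that defines an annihilating filter~\cite{vmb}. The added idea is to place the halves in one channel and an impulse in the other, which makes coprimeness and inequivalence immediate.

\subsection{Relation to Uncertainty Principles}
Proposition~\ref{prop:sharp} uses the Dirac comb, the extremal sequence for the uncertainty principle of Donoho and Stark~\cite{ds}. Our contribution is to write a comb with $2L^2$ teeth as the determinant of two coprime pairs that satisfy (A1). We are not aware of an earlier proof that $2L^2$ is optimal.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\emph{Sufficiency part:}
Let two admissible triples satisfy
\begin{equation}
\label{eq:same}
S(z_k)\,\mathbf{X}(z_k)=\hat S(z_k)\,\hat{\mathbf{X}}(z_k),\quad k\in\mathcal{K}.
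\end{equation}
By (A4), the vectors $\mathbf{X}(z_k)$ and $\hat{\mathbf{X}}(z_k)$ are linearly dependent, so the determinant
\begin{equation}
\label{eq:Q}
Q=X_1\hat X_2-X_2\hat X_1
\end{equation}
vanishes at these $z_k$. By (A1), it has degree at most $2M_x-2$ in $z^{-1}$ and at most $\min\{2L^2,2M_x-1\}$ terms. Hence $Q=0$ by (A5), and so $\hat{\mathbf{X}}=H\mathbf{X}$ for a nonzero rational function $H$.

In $\mathbb{C}\setminus\{0\}$, a zero of $H$ would be a zero of $\hat{\mathbf{X}}$, and a pole of $H$ would be a zero of $\mathbf{X}=\hat{\mathbf{X}}/H$. Both are excluded by (A3), so $H=\alpha z^{-m}$ with $\alpha\ne0$ and $m\in\mathbb{Z}$. Substituting in \eqref{eq:same} and canceling the nonzero vector $\mathbf{X}(z_k)$ gives \eqref{eq:goal}.

\medskip
\emph{Necessity part:}
An ambiguity persists when measurements are removed, so we may enlarge $\mathcal{K}$ until $|\mathcal{K}|=2L-1$. Write
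\begin{equation}
\label{eq:split}
\prod_{k\in\mathcal{K}}\bigl(1-z_kz^{-1}\bigr)=A(z)-B(z),
\end{equation}
where $A$ collects the terms of degrees $0,\dots,L-1$ in $z^{-1}$, and $-B$ those of degrees $L,\dots,2L-1$. The triples
\[
(S,X_1,X_2)=(1,1,A),\qquad(\hat S,\hat X_1,\hat X_2)=(1,1,B)
\]
are admissible, because $2L\le M_x$ and the constant $1$ has no zeros. They have the same measurements by \eqref{eq:split}. In \eqref{eq:goal}, the first channel would force $\alpha z^{-m}=1$, and the second would then force $A=B$, contrary to \eqref{eq:split}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}
\label{sec:sharp}
Since $\bar M\le2M_x$, the numbers $e^{\mathrm{j}\pi m/M_x}$, $m\in[\bar M]$, are distinct. The indices in $\mathcal{K}$ are consecutive, so any $|\mathcal{K}|$ columns of $(z_k^m)$ form, up to nonzero column factors, a Vandermonde matrix with distinct nodes. Thus (A5) holds.

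Put $u=z^{-1}$ and
\[
C=\sum_{i=0}^{L-1}u^{2i},\qquad D=\sum_{i=0}^{L-1}u^{2Li},
\]
so that $CD=(1-u^{M_x})/(1-u^2)$. Consider the pairs
\[
\mathbf{X}=\begin{pmatrix}C\\ -u^{2L-1}D\end{pmatrix},\qquad
\hat{\mathbf{X}}=\begin{pmatrix}u^{M_x-2L+1}C\\ D\end{pmatrix}.
\]
The polynomials $C$ and $D$ have $L$ terms each, and their degrees in $u$ are $2L-2$ and $M_x-2L$. Hence both pairs satisfy (A1). At a zero of $C$ we have $u^{2L}=1$ and therefore $D=L\ne0$, so both pairs satisfy (A3). Their determinant is
\[
Q=(1+u^{M_x})\,CD=\frac{1-u^{2M_x}}{1-u^2}.
\]
This is a nonzero polynomial, so \eqref{eq:goal} fails for all $\alpha$ and $m$.

At $z=z_k$ with $1\le k\le M_x-1$, however, $u^{2M_x}=1$ and $u^2\neq1$, so $Q(z_k)=0$. The two nonzero vectors therefore satisfy $\mathbf{X}(z_k)=\lambda_k\hat{\mathbf{X}}(z_k)$ for some $\lambda_k\ne0$. Take $S=1$, and let $\hat S$ be a polynomial in $z^{-1}$ that takes the values $\lambda_k$ at the distinct points $z_k$, $k\in\mathcal{K}$. The resulting triples are admissible and have the same measurements. \hfill$\square$

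\section{Conclusions}
We gave a short proof of the two-channel identifiability theorem of Mulleti, Lee, and Eldar. Sufficiency follows from one determinant and the absence of poles and zeros. Necessity follows from one explicit product and an impulse channel. A factored Dirac comb shows that the sufficient number $2L^2$ is the best possible over all universal sampling sets.

\end{document}
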